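# The Frame of the Residual Decides the Speed of Gauss-Newton in Pose Graph Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— With spherical covariances, the position residuals of a planar pose graph can be written in the local or in the global frame without changing the cost. We show that this choice can change the number of Gauss-Newton iterations from constant to quadratic in the number of poses. Working with unwrapped angles, and re-optimizing positions after each local-frame step, we give a condition under which both iterations converge from every initial guess. The condition does not involve the residual, is sharp on cactus graphs, and does not depend on map size for graphs with short fundamental cycles and polynomial growth. Under a stronger form of it, every local-frame step divides the cost gap by at least three, and we determine the time constant of the global-frame iteration within a factor of three. On a corridor with $n$ poses, at least $n/2$ short loop closures, and Gaussian noise whose orientation component $\sigma_\theta$ is small enough, this time constant is $\Theta(1+\sigma_\theta^2n^2)$ with high probability. The covariance reported by the global-frame method is too small, in one direction, by a factor of the same order.**

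## I. Introduction

Pose graph optimization estimates the poses of a robot from relative measurements. It is a nonlinear least squares problem, usually solved by the Gauss-Newton method. That method is not determined by the cost alone, since it also depends on how the cost is written as a sum of squares.

For a measurement $\Delta_{ij}$ of position $j$ taken from pose $i$, the sensor model gives the *local-frame* residual $R_i^\top(p_j-p_i)-\Delta_{ij}$. If the covariance is spherical, one may rotate it into the *global-frame* residual $p_j-p_i-R_i\Delta_{ij}$, whose Jacobian in the positions is constant. The cost, its gradient and its Hessian are unchanged. We ask what this rotation does to the algorithm.

**Related work.** Carlone [2] makes exactly this change of frame (his equation (10)), eliminates the positions, and bounds the convergence radius of the resulting iteration. He needs a bound on the total residual and a condition $\beta_1<1$, where $\beta_1$ grows linearly with the length of a corridor. Khosoussi *et al.* [7] re-optimize the positions after each step of the standard solver and report fast convergence.

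The global frame also appears in certifiable formulations [3], [11]. For their chordal cost, Ding *et al.* [5] recently proved uniqueness of the local minimum in a sublevel set, under noise bounds involving a spectral gap. For rotation averaging, Tian and How [12] show that the Hessian near a low-noise optimum is close to a Laplacian. Our Lemma 2 is similar in spirit, but it includes the position terms and holds at every configuration. The comparisons of error functions in [8], [13] change the cost itself.

The mechanism we find is spurious information about rigid rotations, which is familiar from the inconsistency of EKF-SLAM [6]. There it comes from linearizing at different estimates, whereas here all Jacobians are evaluated at one point. We know of no earlier comparison of the convergence rates in the two frames.

**Contribution.** We address three questions: (i) must the convergence guarantee deteriorate as the map grows? (ii) how fast is each iteration? (iii) can its matrix be trusted as an information matrix?

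For (i), Theorem 2 replaces both conditions of [2] by a single condition on the loops, and gives an infinite convergence radius. For (ii), the local frame then has a rate controlled by the loops alone. The global frame is slowed by a factor that we identify in Theorem 3. Under the Gaussian hypotheses of Theorem 6, this factor is essentially the number of loops times the heading variance. The same factor answers (iii). Theorem 4 gives bounds on the local rates with no assumption on the loops.

**Remark.** As in [2], the problem is planar, the covariances are spherical and equal on all edges, and the multiples of $2\pi$ in the angular measurements have been resolved.

**Notation and Preliminaries.** The graph is connected, with nodes $0,\dots,n$, $m$ directed edges, and $\nu=m-n\ge1$ independent cycles. Node $0$ is the anchor, and node vectors vanish there. The matrix $B\in\mathbb R^{m\times n}$ is defined by $(Bx)_e=x_j-x_i$ for $e=(i,j)$. We set
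$$\Pi=B(B^\top B)^{-1}B^\top,\qquad D=I-\Pi .$$
Thus $D$ projects onto the cycle space, which is spanned by the signed indicator vectors $\chi_c$ of the cycles. The largest effective resistance to the anchor is $R=\max_i[(B^\top B)^{-1}]_{ii}$, so $\|h\|_\infty\le\sqrt R\,\|Bh\|$.

Planar vectors are complex numbers, and $\langle a,b\rangle=\sum_e\bar a_eb_e$. For $h\in\mathbb R^n$ and $e=(i,j)$, we write $h_e=h_i$ for the value at the tail. For $a\in\mathbb C^m$, the vectors $ha$ and $|a|$ have entries $h_ea_e$ and $|a_e|$, and $[h,\Pi]a=h\Pi a-\Pi(ha)$. For a symmetric matrix $G$ we write $G(h)=h^\top Gh$.

## II. Problem Formulation

Let $(p^\circ,\theta^\circ)$ be the true configuration. Each edge $e=(i,j)$ carries the measurements
$$\Delta_e=e^{-\mathrm i\theta^\circ_i}(p^\circ_j-p^\circ_i)+\eta_e,\qquad \delta_e=\theta^\circ_j-\theta^\circ_i+\eta'_e .$$
The noises are independent centered Gaussians, with standard deviation $\sigma_\Delta$ for each coordinate of $\eta_e$ and $\sigma_\theta$ for $\eta'_e$. Only Section IV-B uses this distribution. Elsewhere $\Delta$ and $\delta$ are arbitrary.

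Put $w=\sigma_\Delta/\sigma_\theta$ and $u_e(\theta)=e^{\mathrm i\theta_e}\Delta_e$. The two position residuals are
$$r^{\rm glob}_e=(Bp)_e-u_e,\qquad r^{\rm loc}_e=e^{-\mathrm i\theta_e}(Bp)_e-\Delta_e ,$$
and each is stacked with the orientation residual $w(B\theta-\delta)$. Split $u=P+T$, with $P=\Pi u$ and $T=Du$. For given $\theta$ the optimal positions satisfy $Bp=P$. So $P$ contains the fitted edge vectors, $T$ contains their residuals, and in both frames the reduced cost is
$$f(\theta)=\|T(\theta)\|^2+w^2\|B\theta-\delta\|^2,\qquad\theta\in\mathbb R^n. \tag{1}$$
We write $g=\frac12\nabla f$, $H=\frac12\nabla^2f$, $W=w^2B^\top B$ and $\|h\|_W=w\|Bh\|$.

Linearize the residuals in an increment $(q,h)$ of $(p,\theta)$, and minimize over $q$. The global frame leaves the position term $\|T+\mathrm iDhu\|^2$, for any $p$. The local frame, linearized where $Bp=P$, leaves $\|T+\mathrm iDhP\|^2$. The linear terms agree, because $\operatorname{Re}\langle T,\mathrm ihT\rangle=0$. Hence both methods take the form
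$$\theta^{(k+1)}=\theta^{(k)}-G^{-1}g, \tag{2}$$
with $G$ and $g$ evaluated at $\theta^{(k)}$, and
$$G_{\rm glob}(h)=\|h\|_W^2+\|Dhu\|^2,\qquad G_{\rm loc}(h)=\|h\|_W^2+\|DhP\|^2. \tag{3}$$

The *global-frame iteration* uses $G_{\rm glob}$ and is the method analyzed in [2]. The *local-frame iteration* uses $G_{\rm loc}$ and resets the positions to their optimal values after each step, as in [7]. Gauss-Newton on $r^{\rm loc}$ without this reset will be called the *plain iteration*.

## III. Convergence Analysis

We measure local rates with the following classical result.

*Theorem 1 (Ostrowski; [10], Section 10.1):* Let a map $\Phi$ be differentiable at a fixed point $x^*$, and let $\rho<1$ be the spectral radius of $\Phi'(x^*)$. Then iterates started near $x^*$ converge to it, and $\limsup_k\|x^{(k)}-x^*\|^{1/k}\le\rho$. □

At a critical point, iteration (2) has Jacobian $I-G^{-1}H$, so
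$$\rho=\max_{h\ne0}\,\bigl|1-H(h)/G(h)\bigr| . \tag{4}$$
We call $1/(1-\rho)$ the *time constant*. When it is large, each digit of accuracy costs about $2.3$ time constants.

Two numbers describe the loops of the graph:
$$\Gamma=\max_{h\neq0}\frac{\frac12\sum_{e,e'}|\Pi_{ee'}|(h_e-h_{e'})^2}{\|Bh\|^2},\qquad s=\max_e\sum_{e'}\bigl|(2\Pi-I)_{ee'}\bigr| .$$
Since $2\Pi-I$ is orthogonal, $s\ge1$. With $d=\max_e|\Delta_e|$, we define
$$\varepsilon=\Gamma d^2/w^2,\qquad \zeta=s\varepsilon\ge\varepsilon . \tag{5}$$
The parameter of [2] is $\beta_1=w^{-1}\|B^\dagger\|\max_{i\ge1}\bigl(\sum_{e\text{ leaving }i}|\Delta_e|^2\bigr)^{1/2}$.

The section proceeds as follows:

- Lemma 1 compares the Hessian with the two matrices in (3);
- Lemma 2 turns this comparison into bounds;
- Theorem 2 proves global convergence;
- Theorem 3, the main result, gives the rate in the global frame;
- Theorem 4 treats arbitrary graphs and weights.

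*Lemma 1:* Define the Hermitian form
$$Q_h(a,b)=\tfrac12\sum_{e,e'}\Pi_{ee'}(h_e-h_{e'})^2\,\bar a_eb_{e'} .$$
At every $\theta$,
$$H(h)=\|h\|_W^2+Q_h(u,u),\qquad G_{\rm loc}(h)=\|h\|_W^2+Q_h(P,P), \tag{6}$$
$$Dhu=hT+[h,\Pi]u, \tag{7}$$
$$\|[h,\Pi]u\|^2=\|DhP\|^2+\|\Pi hT\|^2=\operatorname{Re}Q_h(P-T,u). \tag{8}$$

*Proof.* The matrix of $Q_h$ is $\frac12(h^2\Pi-2h\Pi h+\Pi h^2)$. Therefore
$$Q_h(a,a)=\operatorname{Re}\langle\Pi a,h^2a\rangle-\|\Pi ha\|^2=\|Dha\|^2-\operatorname{Re}\langle Da,h^2a\rangle. \tag{9}$$
For $a=u$, the last expression is the coefficient of $t^2$ in $\|D(e^{\mathrm ith}u)\|^2$. For $a=P$ it equals $\|DhP\|^2$. This proves (6). Identity (7) follows from $Dhu=hT+hP-\Pi hu$.

Finally, $[h,\Pi]u=DhP-\Pi hT$, and these two terms are orthogonal. By (9), $Q_h(T,T)=-\|\Pi hT\|^2$. So the squared norm is $Q_h(P,P)-Q_h(T,T)=\operatorname{Re}Q_h(P-T,P+T)$. □

The position terms of $H$ and $G_{\rm loc}$ involve only differences of $h$. The matrix $G_{\rm glob}$ also contains the term $hT$ in (7). It charges for turning a piece of the map rigidly, because this turns the residual vectors, although their lengths do not change.

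*Lemma 2:* At every $\theta$,
$$(1-\varepsilon)W\preceq H\preceq(1+\varepsilon)W,\qquad \|[h,\Pi]u\|\le\sqrt\zeta\,\|h\|_W, \tag{10}$$
$$W\preceq G_{\rm loc}\preceq(1+\zeta)W,\qquad W\preceq G_{\rm glob}\preceq(1+\beta_1^2)W. \tag{11}$$
Moreover, for all $\theta,\theta'$,
$$\bigl\|\,|T(\theta)|-|T(\theta')|\,\bigr\|\le\sqrt\zeta\,\|\theta-\theta'\|_W. \tag{12}$$

*Proof.* By definition, $|Q_h(a,b)|\le\Gamma\|a\|_\infty\|b\|_\infty\|Bh\|^2$. Also $\|u\|_\infty=d$, and $P-T=(2\Pi-I)u$ has entries of modulus at most $sd$. Then (6) and (8) give (10) and the bound on $G_{\rm loc}$. The bound on $G_{\rm glob}$ follows from $\|Dhu\|\le\|hu\|\le\beta_1\|h\|_W$.

For (12), let $h=\theta'-\theta$ and $\tilde T(t)=e^{-\mathrm ith}T(\theta+th)$. By (7), $\tilde T'(t)=\mathrm ie^{-\mathrm ith}[h,\Pi]u(\theta+th)$. Hence $\|\tilde T(1)-\tilde T(0)\|\le\sqrt\zeta\|h\|_W$. Since $|\tilde T(0)|=|T(\theta)|$ and $|\tilde T(1)|=|T(\theta')|$, the claim follows. □

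*Theorem 2 (Global convergence):* If $\varepsilon<1$, then $f$ is strongly convex, with a unique minimizer $\theta^*$. From every initial guess, both iterations satisfy
$$f(\theta^{(k+1)})-f(\theta^*)\le\Bigl(1-\frac{(1-\varepsilon)^2}{K}\Bigr)\bigl(f(\theta^{(k)})-f(\theta^*)\bigr), \tag{13}$$
with $K=1+\zeta$ in the local frame and $K=1+\beta_1^2$ in the global frame.

The threshold is sharp on every cactus graph (one in which each edge lies on at most one cycle). For any $d,w$ with $\varepsilon>1$, there are data with two global minimizers and a non-optimal fixed point of both iterations.

*Proof.* Strong convexity follows from (10). Let $G\succeq W$ and $h=-G^{-1}g$. Taylor's formula gives
$$f(\theta+h)\le f(\theta)-2G(h)+(1+\varepsilon)\|h\|_W^2\le f(\theta)-(1-\varepsilon)G(h). \tag{14}$$
If also $G\preceq KW$, then
$$G(h)=g^\top G^{-1}g\ge g^\top W^{-1}g/K\ge(1-\varepsilon)\bigl(f(\theta)-f(\theta^*)\bigr)/K,$$
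where the last step uses $H\succeq(1-\varepsilon)W$. With (11), this proves (13).

On a cactus, $D=\sum_c\chi_c\chi_c^\top/|c|$. Take $\delta=0$, $\Delta_e=d\chi_c(e)$ on each cycle $c$, and $\Delta_e=d$ on the other edges. The data are real, so $f(-\theta)=f(\theta)$ and $\theta=0$ is critical. At this point $\Pi_{ee'}u_eu_{e'}=-d^2|\Pi_{ee'}|$ for $e\ne e'$, so $\min_hH(h)/\|h\|_W^2=1-\varepsilon<0$. Thus $0$ is not a minimizer. As $f$ is coercive and even, it has at least two global minimizers. □

If $\zeta\le1/8$, the local-frame factor in (13) is below $1/3$. We now show that the global frame can really be slow under the same hypothesis. Let $T^*=T(\theta^*)$, and define the *slowdown*
$$N=\max_{h\ne0}\frac{\|hT^*\|^2}{\|h\|_W^2}. \tag{15}$$

*Theorem 3 (Rate in the global frame):* Assume $\zeta\le1/8$, and let $\rho$ be the spectral radius (4) of the global-frame iteration at $\theta^*$.

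**(a)** The time constant satisfies
$$\frac{(1-\sqrt\zeta)^2}{1+\varepsilon}(1+N)\le\frac1{1-\rho}\le\frac{(1+\sqrt\zeta)^2}{1-\varepsilon}(1+N).$$
In particular, it is within a factor $3$ of $1+N$.

**(b)** For Lebesgue-almost every initial guess, $\lim_k\|\theta^{(k)}-\theta^*\|^{1/k}=\rho$.

**(c)** Suppose the initial error $\xi=\theta^{(0)}-\theta^*$ satisfies $0<\|B\xi\|\le R^{-1/2}$. Then
$$\|(\theta^{(k)}-\theta^*)T^*\|\ge\tfrac12\|\xi T^*\|\qquad\text{for all }k\le\frac{\|\xi T^*\|^2}{9\|\xi\|_W^2}.$$
If $\xi$ also attains (15), then $N/9$ iterations leave at least half of the error in $\|\cdot\|_W$. Part (c) remains true if $G_{\rm glob}$ is replaced at each step by any $G\succeq G_{\rm glob}$, as in damped or Levenberg-Marquardt steps.

*Proof.* (a) Let $M(h)=\|hT^*\|^2$. The square root of $G_{\rm glob}(h)$ is the norm of the vector $(wBh,Dhu)$. By (7) and (10), at $\theta^*$ this vector is within $\sqrt\zeta\|h\|_W$ of $(wBh,hT^*)$. Hence
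$$(1-\sqrt\zeta)^2(W+M)\preceq G_{\rm glob}\preceq(1+\sqrt\zeta)^2(W+M). \tag{16}$$
Let $\lambda_-$ and $\lambda_+$ be the extreme values of $H(h)/G_{\rm glob}(h)$. By (10) and (16), $1/\lambda_-$ lies between the two bounds in the statement. Moreover $1-\rho=\min(\lambda_-,2-\lambda_+)$, and $2-\lambda_+\ge1-\varepsilon$. Since $1/(1-\varepsilon)$ does not exceed the upper bound, (a) follows.

(b) See Appendix I.

(c) By (14), the cost decreases along the iteration. Using (10) and $\varepsilon\le1/8$, we get
$$\|\theta^{(k)}-\theta^*\|_W^2\le\tfrac97\|\xi\|_W^2\le\tfrac97\,w^2/R,\qquad \sum_kG_k(h^{(k)})\le\tfrac97\|\xi\|_W^2,$$
where $h^{(k)}$ is the $k$-th step and $G_k$ is its matrix. Let $u_k$ and $T_k$ be the values of $u$ and $T$ at $\theta^{(k)}$. For any $h$, equations (12), (7) and (10), together with $\|h\|_\infty\le\sqrt R\|h\|_W/w$, give
$$\begin{aligned}\|hT^*\|&\le\|hT_k\|+\|h\|_\infty\sqrt\zeta\,\|\theta^{(k)}-\theta^*\|_W\\&\le\|Dhu_k\|+\sqrt\zeta\bigl(1+\sqrt{9/7}\bigr)\|h\|_W\le\|Dhu_k\|+0.8\|h\|_W .\end{aligned}$$
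So $\|hT^*\|^2\le1.64\,G_k(h)$, and $\sum_k\|h^{(k)}T^*\|^2\le\frac94\|\xi\|_W^2$. By the Cauchy-Schwarz inequality,
$$\|(\theta^{(k)}-\theta^{(0)})T^*\|\le\tfrac32\sqrt k\,\|\xi\|_W .$$
This is at most $\frac12\|\xi T^*\|$ in the stated range of $k$. The claim for a maximizer follows from $\|hT^*\|\le\sqrt N\|h\|_W$. □

The next result needs no bound on $\varepsilon$, and it also covers the plain iteration.

*Theorem 4 (Arbitrary graphs):* Let $\theta$ be any critical point of $f$.

**(a)** Let $a$ and $\tau$ be the norms of the restrictions of $u$ and $T$ to the edges leaving the anchor, and let $\deg_0$ be the degree of the anchor. If $\|T\|>2a$, the global-frame iteration has
$$\rho\ge1-\frac{4\,(w^2\deg_0+a^2+a\tau)}{\|T\|^2}.$$

**(b)** Write $T=\sum_c\varphi_c\chi_c$, where $|\varphi_c|\le\varphi$, the cycles have length at most $\ell$, and each edge lies on at most $\mu$ of them. At the corresponding point $(p,\theta)$, the plain iteration has
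$$\rho\le\frac{\mu\ell\varphi}{4w}\Bigl(1+\frac{\ell\|P\|_\infty}{4w}\Bigr).$$

*Proof.* See Appendix II. □

The first bound tends to $1$ as residuals accumulate anywhere in the map. The second involves no sum over the map.

## IV. Relevance in Practical Applications

*Remark 1:* In the regime $\zeta\le1/8$, the parameter $\beta_1$ of [2] places no limit on the basin of attraction. It appears only in a bound on the running time, and only in the global frame.

### A. Influence of the loops ($\Gamma$, $s$)

Let $V(r)$ be the largest number of edges whose tails lie within graph distance $r$ of a single node.

*Theorem 5:* Let $C$ be a cycle basis matrix whose cycles have length at most $\ell$, and let $\kappa$ be the condition number of $CC^\top$. Put $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $V_j=V((j+1)\ell/2)$. Then
$$s\le1+4\sum_{j\ge0}\gamma^jV_j^{1/2},\qquad \Gamma\le\frac\ell2\sum_{j\ge0}(j+1)\gamma^jV_j^{3/2}.$$
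If $C$ consists of the fundamental cycles of a spanning tree, then $\kappa\le\ell V(\ell/2)$. In that case, a growth bound $V(r)\le V_\circ(1+r)^\alpha$ bounds $\Gamma$ and $s$ in terms of $\ell,V_\circ,\alpha$ alone.

*Proof.* See Appendix III. □

A *corridor of span $b$* is a simple graph that contains the odometry chain $0,1,\dots,n$, and whose edges all satisfy $|i-j|\le b$. Its chain has $\ell\le b+1$, and $V(r)\le2b(2br+1)$. So $\Gamma$ and $s$ are bounded in terms of $b$.

**Practical use.** Both numbers can be computed from the graph before solving. Extending a map by short loops, within a fixed growth bound, keeps them bounded. Long loops are costly: a single directed cycle of length $\ell$ has $\Gamma=1/(4\sin^2(\pi/\ell))$, and Theorem 2 shows that this dependence cannot be removed.

### B. Influence of noise and map size ($N$)

For a set $S\subseteq\{1,\dots,n\}$, let $R_S$ be its effective resistance to the anchor, that is, $1/R_S=\min\{\|Bh\|^2:h=1\text{ on }S\}$.

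*Theorem 6:* Assume the Gaussian model and $\nu\ge n/2$. Let $S$ induce a subgraph with at least $\nu/2$ independent cycles. Outside an event of probability at most $3e^{-\nu/16}$, the condition $\zeta\le1/8$ implies
$$\tfrac18\,\nu\,\sigma_\theta^2R_S\le N\le8\,\nu\,\sigma_\theta^2R .$$

*Proof.* See Appendix IV. □

The quantity $\sigma_\theta^2R$ is the largest heading variance of the orientation-only estimate. When $R_S$ and $R$ are comparable, the slowdown is therefore of the order of *the number of loops times the heading variance*.

*Corollary 1:* For each $b\ge2$ there is $c_b>0$ with the following property. Take a corridor of span $b$ with $n\ge4b$, $\nu\ge n/2$, and true edge lengths at most $d_0$. Assume the Gaussian model, with
$$\sigma_\theta\bigl(d_0/\sigma_\Delta+2\sqrt{\log m}\bigr)\le c_b .$$
With probability at least $1-1/m-3e^{-n/32}$, both iterations converge from every initial guess, and:

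- each local-frame step divides the cost gap by at least $3$;
- the global-frame time constant is $\Theta(1+\sigma_\theta^2n^2)$, with constants depending only on $b$.

*Proof.* Since $\mathbb P(|\eta_e|>x)=e^{-x^2/2\sigma_\Delta^2}$, we have $d\le d_0+2\sigma_\Delta\sqrt{\log m}$ with probability at least $1-1/m$. Then $\zeta\le s\Gamma c_b^2$, which is at most $1/8$ for small $c_b$ by Theorem 5.

Let $n_0=\lfloor\nu/(2b)\rfloor\ge1$ and $S=\{n_0,\dots,n\}$. At most $bn_0\le\nu/2$ edges meet the nodes outside $S$, so $S$ retains at least $\nu/2$ loop closures. The test vector $h_i=\min(i,n_0)/n_0$ gives $R_S\ge n_0/b^3$. Also $R\le n$ and $\nu\le bn$. Now apply Theorems 2, 3 and 6. □

**Practical use.** For fixed $b$, and small $\sigma_\theta$ and $\sigma_\theta d_0/\sigma_\Delta$, the hypothesis allows maps of size exponential in $1/\sigma_\theta^2$. The slowdown already begins at $n$ of order $1/\sigma_\theta$. By (3), it is removed by using the fitted edge vectors $P$ in the Jacobian in place of the measured ones $u$.

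### C. Influence on the reported covariance

A Gauss-Newton solver reports $\sigma_\Delta^2G^{-1}$ as the marginal covariance of the orientations. The exact Hessian gives $\sigma_\Delta^2H^{-1}$.

*Corollary 2:* Assume $\zeta\le1/8$. At $\theta^*$ we have $\frac79H^{-1}\preceq G_{\rm loc}^{-1}\preceq\frac98H^{-1}$, whereas some $z\ne0$ satisfies
$$z^\top G_{\rm glob}^{-1}z\le\frac3{1+N}\,z^\top H^{-1}z .$$

*Proof.* The first claim follows from (10) and (11). For the second, let $v$ attain (15) and put $z=Wv$. Then $(W+M)v=(1+N)z$, so (16) gives
$$z^\top G_{\rm glob}^{-1}z\le\frac{\|v\|_W^2}{(1-\sqrt\zeta)^2(1+N)} .$$
By (10), $z^\top H^{-1}z\ge\|v\|_W^2/(1+\varepsilon)$. □

**Practical use.** Covariances should be extracted from local-frame Jacobians, whichever method found the optimum.

## V. Numerical Example

We evaluate the bounds on an instance that can be checked by hand. The numbers below are proved bounds, not simulation results.

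Let $n$ be even, and consider the chain of triangles with edges $(2j,2j+1)$, $(2j+1,2j+2)$ and $(2j,2j+2)$. Here $D$ is block diagonal, and a computation on one triangle gives $\Gamma=4/9$ and $s=5/3$. Let $\delta=0$. Let the two odometry edges measure $d_0$, and let the loop closure measure $2d_0+3t$.

If $\varepsilon<1$, symmetry gives $\theta^*=0$, and $|T^*_e|=t$ on every edge. The vector $h_i=i$ has $\|Bh\|^2=3n$ and $\|hT^*\|^2=t^2n(n-1)^2/2$. Therefore
$$N\ge\frac{t^2(n-1)^2}{6w^2}.$$

Take $\sigma_\Delta=0.1$ m, $\sigma_\theta=0.01$ rad, $d_0=0.5$ m and $t=0.08$ m. The closure error $3t$ is then close to the root mean square value $\sqrt6\,\sigma_\Delta$ caused by position noise. We obtain $\varepsilon<0.0069$ and $\zeta<0.0114$.

| | $n=10^3$ | $n=10^4$ | $n=10^5$ |
|---|---|---|---|
| $\beta_1$ ([2] requires $\beta_1<1$) | $>44$ | $>440$ | $>4400$ |
| Local frame: cost gap factor per step | $<0.025$ | $<0.025$ | $<0.025$ |
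| Plain iteration: $\rho$ | $<0.007$ | $<0.007$ | $<0.007$ |
| Global frame: $\rho$ | $>0.89$ | $>0.9988$ | $>0.99998$ |
| Global frame: asymptotic iterations per digit | $>20$ | $>1900$ | $>190000$ |

TABLE I. Bounds from Theorems 2, 3(a) and 4(b) for the chain of triangles.

In relative angles, this cost is a sum of $n/2$ independent three-pose problems. The dependence on $n$ is created entirely by the frame of the residual.

Releasing the anchor does not help. Modulo a common rotation, the matrix becomes $\min_\alpha G_{\rm glob}(h+\alpha)$. Since $[h+\alpha,\Pi]=[h,\Pi]$, the proof of Theorem 3(a) applies with $\min_\alpha\|(h+\alpha)T^*\|^2$ in (15). The same test vector then gives $N\ge t^2(n^2-1)/(36w^2)$.

## VI. Conclusion

Rotating the position residuals into the global frame preserves the cost, but it adds a spurious stiffness against rigid rotations to the Gauss-Newton matrix. When the loops are short and the orientations are accurate, the local-frame iteration converges globally at a rate independent of map size. The global-frame iteration also converges globally, but it is slowed by the factor $1+N$, and it understates a variance by the same order.

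For long loops or wide maps, $\varepsilon$ may exceed $1$, and then we have only the local bounds of Theorem 4. Anisotropic covariances and three-dimensional poses are not treated here.

## Appendix I

We prove Theorem 3(b), adapting the construction of the Koenigs function [9]. Theorems 1 and 2 give the upper bound $\rho$ for every initial guess, so assume $\rho>0$.

The map $\Phi(\theta)=\theta-G_{\rm glob}^{-1}g$ is real analytic. Its Jacobian at $\theta^*$ is self-adjoint in the inner product defined by $G_{\rm glob}(\theta^*)$. Let $\lambda=\pm\rho$ be an eigenvalue, with real left eigenvector $l$, and fix $r$ with $\rho<r<\sqrt\rho$. On a small complex ball $U$ around $\theta^*$, in the norm of that inner product, $\Phi$ is holomorphic and satisfies
$$\|\Phi(\theta)-\theta^*\|\le r\|\theta-\theta^*\|,\qquad l^\top(\Phi(\theta)-\theta^*)=\lambda\,l^\top(\theta-\theta^*)+O(\|\theta-\theta^*\|^2).$$

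Put $F_k(\theta)=\lambda^{-k}l^\top(\Phi^k(\theta)-\theta^*)$. On $U$ we have $|F_{k+1}-F_k|=O((r^2/\rho)^k)$. So $F_k$ converges uniformly to a holomorphic function $F$, with $F'(\theta^*)=l^\top\ne0$.

By Theorem 2, each point of $\mathbb R^n$ has a neighborhood that some iterate $\Phi^j$ maps into $U$. On that neighborhood $F_k\to\lambda^{-j}F\circ\Phi^j$. Hence $\lim_kF_k$ is a nonzero real analytic function on $\mathbb R^n$, and its zero set has measure zero. For an initial guess outside this set, $\|\theta^{(k)}-\theta^*\|\ge c\rho^k$ for some $c>0$ and all large $k$. □

## Appendix II

We prove Theorem 4.

(a) Let $h$ equal $1$ at all nodes except the anchor, and let $u^0$ be the part of $u$ on the edges leaving the anchor. Replacing the edge function $h_e$ by $1-h_e$ does not change $Q_h$, and (9) holds for any real edge function. Therefore
$$H(h)=w^2\deg_0+\|Du^0\|^2-\operatorname{Re}\langle T,u^0\rangle\le w^2\deg_0+a^2+a\tau .$$
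Also $G_{\rm glob}(h)\ge\|T-Du^0\|^2\ge\|T\|^2/4$. The claim follows from (4).

(b) For an increment $(q,h)$, put $y=Bq-\mathrm ihP$. Up to the unit factors $e^{-\mathrm i\theta_e}$, the residual $r^{\rm loc}$ and its first two directional derivatives are $-T$, $y$ and $-2\mathrm ihy+h^2P$. So the Gauss-Newton form is $\mathcal G=\|y\|^2+\|h\|_W^2$, and half the Hessian is $\mathcal G+\mathcal S$, where
$$\mathcal S=\operatorname{Re}\sum_c\bar\varphi_c\,\langle\chi_c,\,2\mathrm ihy-h^2P\rangle .$$
As in (4), $\rho=\max|\mathcal S|/\mathcal G$.

On each cycle, $\langle\chi_c,P\rangle=0$ and $\langle\chi_c,y\rangle=-\mathrm i\langle\chi_c,hP\rangle$. It follows that, for fixed $y$, the term of the cycle $c$ is unchanged when $h$ is replaced by $h-\alpha_c$, for any real constant $\alpha_c$. Choose $\alpha_c$ as the midpoint of the range of $h$ on $c$. Then $|h_e-\alpha_c|\le\frac14\sqrt\ell\,\|Bh\|_c$ on $c$, where $\|\cdot\|_c$ is the norm over the edges of $c$. Hence
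$$|\mathcal S|\le\varphi\sum_c\Bigl(\tfrac\ell2\|Bh\|_c\|y\|_c+\tfrac{\ell^2}{16}\|P\|_\infty\|Bh\|_c^2\Bigr)\le\mu\varphi\Bigl(\frac\ell{4w}+\frac{\ell^2\|P\|_\infty}{16w^2}\Bigr)\mathcal G .\qquad\square$$

## Appendix III

We prove Theorem 5, using the polynomial approximation method of Demko, Moss and Smith [4]. The distance between two edges means the graph distance between their tails.

A scaled Chebyshev polynomial $\pi_j$ of degree at most $j$ satisfies $\pi_j(0)=1$, and $|\pi_j|\le2\gamma^j$ on the nonzero spectrum of $C^\top C$. Since $\Pi$ projects onto $\ker C$, we have $\|\Pi-\pi_j(C^\top C)\|\le2\gamma^j$. Two edges on a common basis cycle are within distance $\ell/2$. So the entries of $\pi_j(C^\top C)$ vanish at distances greater than $j\ell/2$.

Fix $e$. Its $j$-th shell consists of the edges at distance in $(j\ell/2,(j+1)\ell/2]$, with distance $0$ included in shell $0$. Row $e$ of $\Pi$ has Euclidean norm at most $2\gamma^j$ on this shell. Thus
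$$\sum_{e'\in\text{shell }j}|\Pi_{ee'}|\le2\gamma^jV_j^{1/2},$$
which gives the bound on $s$.

For $e'$ in shell $j$, choose a shortest path between the two tails. Then $(h_e-h_{e'})^2$ is at most $(j+1)\ell/2$ times the sum of the squared entries of $Bh$ along this path. A given edge lies on such a path for at most $V_j$ choices of $e$. Summing over $e'$, $e$ and $j$ gives the bound on $\Gamma$.

For a fundamental basis, $C$ contains an identity block, so $CC^\top\succeq I$. Its rows have at most $\ell$ nonzero entries and its columns at most $V(\ell/2)$, all of modulus one. Hence $\|C\|^2\le\ell V(\ell/2)$. □

## Appendix IV

We prove Theorem 6. Let $\hat\theta=B^\dagger\delta$ be the orientation-only estimate, and put $\hat T=T(\hat\theta)$. Let $E$ be the edge set of the subgraph induced by $S$, and let $D_E$ project onto the cycle space of that subgraph.

The variable $\|T(\theta^\circ)\|^2/\sigma_\Delta^2$ is chi-square with $2\nu$ degrees of freedom. The variable $\|\hat\theta-\theta^\circ\|_W^2/\sigma_\Delta^2$ is chi-square with $n\le2\nu$ degrees of freedom.

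The estimate $\hat\theta$ is independent of the position noise. Given $\hat\theta$, the variable $\|D_Eu(\hat\theta)\|^2/\sigma_\Delta^2$ is therefore noncentral chi-square with at least $\nu$ degrees of freedom. It stochastically dominates the central one, by Anderson's inequality [1].

A chi-square variable with $k$ degrees of freedom exceeds $2k$ with probability at most $e^{-k/8}$, and falls below $k/2$ with probability at most $e^{-k/16}$. So, outside an event of probability at most $3e^{-\nu/16}$,
$$\|T(\theta^\circ)\|\le2\sigma_\Delta\sqrt\nu,\qquad\|\hat\theta-\theta^\circ\|_W\le2\sigma_\Delta\sqrt\nu,\qquad\|D_Eu(\hat\theta)\|\ge\sigma_\Delta\sqrt{\nu/2}.$$
Assume these three bounds and $\zeta\le1/8$.

Since $\hat\theta$ minimizes the second term of (1), we have $\|T^*\|\le\|\hat T\|$. By (12),
$$\|T^*\|\le2(1+\sqrt\zeta)\,\sigma_\Delta\sqrt\nu\le2.71\,\sigma_\Delta\sqrt\nu .$$
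Therefore $N\le R\|T^*\|^2/w^2\le8\nu\sigma_\theta^2R$.

For the lower bound, (7) turns the equation $g(\theta^*)=0$ into
$$h^\top W(\theta^*-\hat\theta)=-\operatorname{Re}\langle T^*,\mathrm i[h,\Pi]u(\theta^*)\rangle\qquad\text{for all }h .$$
By (10), $\|\theta^*-\hat\theta\|_W\le\sqrt\zeta\,\|T^*\|$. Then (12) gives $\bigl\||T^*|-|\hat T|\bigr\|\le\zeta\|T^*\|$.

The range of $D_E$ lies in the cycle space and is supported on $E$, so $\|\hat T|_E\|\ge\|D_Eu(\hat\theta)\|$. Consequently
$$\|T^*|_E\|\ge\bigl(2^{-1/2}-2.71/8\bigr)\sigma_\Delta\sqrt\nu\ge\sigma_\Delta\sqrt{\nu/8}.$$
The vector $h$ that defines $R_S$ equals $1$ at the tails of all edges in $E$. Inserting it in (15) gives $N\ge\|T^*|_E\|^2R_S/w^2\ge\nu\sigma_\theta^2R_S/8$. □

## References

[1] T.W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.

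[2] L. Carlone. A convergence analysis for pose graph optimization via Gauss-Newton methods. In *Proc. of the IEEE Int. Conf. on Robotics and Automation*, 2013.

[3] L. Carlone, G.C. Calafiore, C. Tommolillo, and F. Dellaert. Planar pose graph optimization: Duality, optimal solutions, and verification. *IEEE Trans. on Robotics*, 32(3):545–565, 2016.

[4] S. Demko, W.F. Moss, and P.W. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 43:491–499, 1984.

[5] S. Ding, R. Chen, M. Cao, and Z. Yang. Global optimality of pose graph optimization. arXiv:2610.14655, 2026.

[6] G.P. Huang, A.I. Mourikis, and S.I. Roumeliotis. Observability-based rules for designing consistent EKF SLAM estimators. *Int. J. Robot. Res.*, 29(5):502–528, 2010.

[7] K. Khosoussi, S. Huang, and G. Dissanayake. A sparse separable SLAM back-end. *IEEE Trans. on Robotics*, 32(6):1536–1549, 2016.

[8] F.H. Kong, J. Zhao, L. Zhao, and S. Huang. Analysis of minima for geodesic and chordal cost for a minimal 2D pose-graph SLAM problem. arXiv:1911.05734, 2019.

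[9] J. Milnor. *Dynamics in One Complex Variable*. Princeton University Press, 3rd edition, 2006.

[10] J.M. Ortega and W.C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

[11] D.M. Rosen, L. Carlone, A.S. Bandeira, and J.J. Leonard. SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group. *Int. J. Robot. Res.*, 38(2–3):95–125, 2019.

[12] Y. Tian and J.P. How. Spectral sparsification for communication-efficient collaborative rotation and translation estimation. arXiv:2210.05020, 2022.

[13] H. Wang, S. Huang, G. Yang, and G. Dissanayake. Comparison of two different objective functions in 2D point feature SLAM. *Automatica*, 97:172–181, 2018.
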